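# STO: Spectral-Tail Options Make One Step of Zero-Shot Policy Improvement Competitive in Every MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

One-step zero-shot methods store the advantage operator of a reference policy and answer a new reward with a single greedy or Boltzmann update. Existing theory shows that this update improves on the reference, but says little about its distance from the optimal policy. We ask what share of the optimal improvement one step can guarantee, which reference achieves it, and what limits it. For every finite MDP with horizon $H$ and $N$ time–state–action triples, and for every centered Gaussian reward model, we construct a reward-independent reference with $O(\log N)$ bits of memory, called Spectral-Tail Options (STO). One greedy step from it recovers an $\Omega\big(1/(\log H\sqrt{\log N})\big)$ share of the optimal expected improvement. No coverage, mixing, low-rank or regularization assumption is needed. The proof shows that a visited state can exhaust only $O(\log N)$ reward directions, so the remaining spectral tail of the advantage is always earned. It then shows that these tails, summed over time scales, bound the optimal return. In deterministic environments with a fixed start, a memoryless reference attains the same order. The guarantee is optimal up to a factor $O(\log^{3/2}H)$. By contrast, on a two-state MDP, every Markov reference with action probabilities at least $1/\mathrm{poly}(H)$ recovers only a $\widetilde O(H^{-1/2})$ share, at every temperature.

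## 1 Introduction

A general-purpose agent should respond to a new reward without solving a new control problem. An economical design is to evaluate one reference policy in advance. Its advantage is linear in the reward, so a new task requires only a linear readout and one step of policy improvement.

One-Step FB (Zheng et al., 2026) and Spectral Universal Advantage Features (SUAF; Tang et al., 2026) follow this design, and Ollivier (2025) analyzes it under strong regularization. Tang et al. identify the best low-rank approximation of the delayed advantage and give conditions under which a Boltzmann step increases the return. Their finite-state experiments measure something stronger, namely the fraction of the gap to the optimal policy that the step closes. Their one-step theorems do not bound this fraction, and the classical contraction bound for policy iteration gives only $1-\gamma$, in the supremum norm. Three questions remain. Can one step guarantee a share that does not decay polynomially with the horizon? Which reference policy should be used? What is the best share possible?

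We answer with **Spectral-Tail Options** (STO). The gain of a greedy step is the sum of the advantages met by the *updated* policy. Large advantages under the reference do not make this sum large, for two reasons. First, the update may leave the part of the environment where decisions matter. Second, the reward selects the states that are visited. An agent walking around a circle toward its favorite point soon arrives there, and its advantages then vanish.

STO handles the first difficulty with a potential that records how much gain is still guaranteed. For the second, we observe that reaching a state typically reveals only $O(\log N)$ nats about the task. All but $O(\log N)$ reward directions therefore remain unpredictable there. STO gives no credit for that many leading modes and maximizes the tail that is left. A direction that stays in the leading subspace for a long time is not lost, because a longer option captures it.

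We make three contributions:

1. We prove that one greedy step from STO recovers an $\Omega(1/(\log H\sqrt{\log N}))$ share of the optimal expected improvement in every MDP. The same holds, feature budget by feature budget, against agents with unlimited test-time planning.
2. We give a backward recursion over spectral tails whose value determines the optimal expected return within this factor. For deterministic dynamics with a fixed start, we remove the memory.
3. We show that the dependence on $N$ is necessary, and that exploratory Markov references lose a factor polynomial in $H$.

We do not settle whether memory is necessary in stochastic environments.

## 2 Preliminaries

### 2.1 Gaussian reward models

A task is a vector $\xi\sim\mathcal N(0,I_m)$, and its reward at time $t$ is
$$r_t(s,a)=\langle\xi,\phi_t(s,a)\rangle .$$
The map $\phi$ is arbitrary. Every centered Gaussian distribution on $N$ reward values has this form with $m\le N$, which we assume. Examples include white noise, smooth random fields, state-only rewards and random linear combinations of given features.

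The greedy update depends only on the direction of $\xi$, which is independent of its length. Our shares for that update therefore also hold for the uniform-on-a-sphere model of Tang et al.

### 2.2 Markov Decision Processes

The MDP has finite state and action sets $\mathcal S,\mathcal A$ with $|\mathcal A|\ge2$, horizon $H\ge2$, transition kernels $T_t$, and initial distribution $\mu$ at time $1$. We write
$$N=H|\mathcal S||\mathcal A|,\qquad \ell=\lceil\log_2H\rceil .$$
Other logarithms are natural. We add a single reward-free state at time $0$, whose successor has law $\mu$, and a single terminal state at time $H+1$.

For a possibly history-dependent policy $\pi$, let $\psi^\pi=\mathbb E_\pi\sum_t\phi_t(s_t,a_t)$. Its return is $J_\xi(\pi)=\langle\xi,\psi^\pi\rangle$, and
$$\mathrm{OPT}=\mathbb E_\xi\max_\pi J_\xi(\pi).$$
Given a reward-independent Markov reference $\pi$ with advantage $A^\pi_\xi$, the one-step update is
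$$\pi^\tau_\xi(a\mid s)\propto\pi(a\mid s)\exp\big(\tau A^\pi_\xi(s,a)\big),\qquad \tau\in(0,\infty], \tag{1}$$
with time indices suppressed. The limit $\tau=\infty$ is greedy on the support of $\pi$.

Put $G_\tau=\mathbb E_\xi J_\xi(\pi^\tau_\xi)$. Since $\mathbb E_\xi J_\xi(\pi)=0$, the **share** $G_\tau/\mathrm{OPT}$ is the improvement rate of Tang et al., with numerator and denominator averaged over tasks.

A discounted problem is covered by taking $\phi_t=\gamma^{t-1}\phi$ and $H=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$. This truncation changes each return by at most $\varepsilon\|r\|_\infty/(1-\gamma)$.

## 3 Spectral-Tail Options

This section defines the reference and states its guarantee. We then treat limited feature budgets and deterministic environments.

**Definition and Properties of STO.** Fix a library $\mathcal O$ of deterministic Markov policies. A *plan* launched at time $u$ is a triple $p=(o,t,t')$ with $o\in\mathcal O$ and $u<t\le t'\le H+1$.

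The controller *restarts* at $(u,s)$ by drawing a plan from a distribution $\lambda_{u,s}$. It follows $o$ until time $t$ and then makes one binary choice:

- **drop:** restart at $(t,s_t)$;
- **keep:** follow $o$ until time $t'$ and restart there.

The first restart is at time $0$, and the episode ends at time $H+1$.

This defines a *lifted MDP*. Its state is the environment state together with the current plan. Its two actions are keep and drop, which have the same effect except at the plan's choice time. Plan draws are part of its transitions, and its reward is the expected reward of the environment action executed. **The reference is the uniform policy on the two actions.** A task affects behavior only through update (1) in the lifted MDP.

We choose $\lambda_{u,s}$ backward in time, along with vectors $\Phi_u(s)\in\mathbb R^m$ and scalars $U_u(s)$. Start from $\Phi_{H+1}=0$ and $U_{H+1}=0$. Let $\mathbb E^o_{u,s}$ denote expectation when $o$ is followed from $(u,s)$. The *contrast* of a plan $p=(o,t,t')$ at state $x$ is
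$$q_p(x)=\mathbb E^o_{t,x}\Big[\sum_{h=t}^{t'-1}\phi_h(s_h,a_h)+\Phi_{t'}(s_{t'})\Big]-\Phi_t(x). \tag{2}$$

Set $D=80\log N$. Let $\mathcal M_0=\{0\}$, and for $u\ge1$ let
$$\mathcal M_u=\{M\in\mathbb R^{m\times m}:0\preceq M\preceq I,\ \operatorname{tr}M\le D\}.$$
Define
$$U_u(s)=\min_{M\in\mathcal M_u}\ \max_{p=(o,t,t')}\ \mathbb E^o_{u,s}\Big[\|(I-M)q_p(s_t)\|+U_{t'}(s_{t'})\Big], \tag{3}$$
where $p$ ranges over plans launched at $u$. The objective is convex in $M$. By the minimax theorem there is a saddle point $(M_{u,s},\lambda_{u,s})$, with $\lambda_{u,s}$ a distribution over plans. Finally, set
$$\Phi_u(s)=\mathbb E_{p\sim\lambda_{u,s}}\mathbb E^o_{u,s}\Big[\sum_{h=u}^{t-1}\phi_h(s_h,a_h)+\Phi_t(s_t)+\tfrac12q_p(s_t)\Big]. \tag{4}$$
The recursion is well defined because $t>u$.

By backward induction, $\langle\xi,\Phi_u(s)\rangle$ is the value of the reference at a restart. The advantages of keep and drop are therefore $\pm\frac12\langle\xi,q_p(s_t)\rangle$.

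The matrix $M$ in (3) can delete any $\lfloor D\rfloor$ directions of the contrast. The quantity $\min_M\mathbb E\|(I-M)q\|$ is a first-moment counterpart of the spectral tail $(\sum_{i>D}\sigma_i^2)^{1/2}$ that measures truncation error for SUAF. Here the tail measures guaranteed gain.

**Reward-Independent Competitiveness of STO.** The following is our main result.

**Theorem 3.1 (One step is competitive in every MDP).** *Fix any MDP and any centered Gaussian reward model. Draw $n=1600N^3$ independent training tasks, and let $\mathcal O$ consist of one optimal deterministic Markov policy for each. Let $\pi$ be the resulting STO reference. For every $\tau\in(0,\infty]$, update (1) satisfies $J_\xi(\pi^\tau_\xi)\ge J_\xi(\pi)$ for all $\xi$. On a fresh task,*
$$\mathbb E_{\mathcal O}[G_\tau]\ \ge\ \frac{\mathrm{OPT}}{25000\,\ell\,\sqrt{\log N}}-\frac H\tau .$$

Here $\mathrm{OPT}$ is the optimum of the original MDP. The controller stores one of at most $n(H+1)^2$ plans, which takes $O(\log N)$ bits. It evaluates at most one linear functional of the reward per time step.

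The library alone does not explain the theorem. Suppose each of $H$ steps offers the rewards $\pm\xi_t$. Then $\mathrm{OPT}=H\sqrt{2/\pi}$, while the best of any $n$ fixed policies earns at most $\sqrt{2H\log n}$ on average.

**Corollary 3.2 (Limited feature budgets).** *Let $\beta:\mathbb R^m\to\mathbb R^k$ be linear. Let $\mathrm{OPT}_\beta$ be the largest expected return of any agent that sees the task only through $\beta\xi$, with no limit on its computation. There is an STO reference whose one-step update, computed from $\beta\xi$ alone, has expected return at least*
$$\frac{\mathrm{OPT}_\beta}{25000\,\ell\sqrt{\log N}}-\frac H\tau .$$

Thus, for any linear reward features, test-time planning is worth at most a factor $O(\log H\sqrt{\log N})$ over one greedy step.

**Theorem 3.3 (No memory under deterministic dynamics).** *Suppose the transitions and the initial state are deterministic. Then the original MDP has a reward-independent Markov reference for which*
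$$G_\tau\ \ge\ \frac{\mathrm{OPT}}{7(\ell+1)\sqrt{\log N}}-\frac H\tau\qquad\text{for all }\tau\in(0,\infty].$$

## 4 Methods

Theorem 3.1 follows by comparing both $G_\tau$ and $\mathrm{OPT}$ with $U_0$, the value of (3) at time $0$. We write $P_F$ for the orthogonal projector onto a subspace $F$.

**Information Held by a State.** Conditioning on a visit changes the distribution of the task. The next lemma limits how far this can shrink advantages. It applies even when the component of $v$ inside $E$ is much larger than the rest of $v$.

**Lemma 4.1 (Few directions can be exhausted).** *Let $\nu$ be a distribution on $\mathbb R^m$ with $D_{\mathrm{KL}}(\nu\,\|\,\mathcal N(0,I))\le L$. There is a subspace $E$ of dimension at most $8L$ such that*
$$\mathbb E_{\xi\sim\nu}|\langle\xi,v\rangle|\ \ge\ \tfrac16\|(I-P_E)v\|\qquad\text{for all }v\in\mathbb R^m .$$

**One Step Policy Update.** The subspace $E$ depends on the earlier behavior of the updated policy, which is unknown during the backward recursion. The minimum in (3) protects against all such subspaces at once.

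**Theorem 4.2 (The tail is earned).** *For every library and every $\tau\in(0,\infty]$, update (1) does not decrease the return of STO on any task, and*
$$G_\tau\ \ge\ \tfrac1{12}\big(U_0-2N^{-9}\,\mathrm{OPT}\big)-\frac H\tau .$$
*In particular, $U_0\le13\,\mathrm{OPT}$.*

**Chaining over Time Scales.** It remains to account for the deleted directions. We compare the deleted subspace at each time with the one at the start of a dyadic window. The difference acts on the contrast of a whole option, and it is controlled by two tails of that contrast.

**Theorem 4.3 (The tail bounds every library policy).** *Let $\bar\Phi=\mathbb E_{s\sim\mu}\Phi_1(s)$. For every library there are at most $N^2$ subspaces $F_1,F_2,\dots$, each of dimension at most $4D$, such that*
$$\langle\theta,\psi^o-\bar\Phi\rangle\ \le\ 12\,\ell\,U_0\max_k\|P_{F_k}\theta\|\qquad\text{for all }\theta\in\mathbb R^m,\ o\in\mathcal O .$$

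For fixed subspaces and Gaussian $\theta$, the maximum has mean $O(\sqrt{\log N})$. Lemma B.1 shows that this remains true on average over the training tasks, although the subspaces depend on them.

**Computation.** Given the model, the construction solves $n$ ordinary planning problems and one instance of (3) for each time and state. Each instance minimizes a maximum of polynomially many sums of Euclidean norms over $\mathcal M_u$. It is therefore a semidefinite program of polynomial size.

## 5 Hard Environments

Two explicit environments show that the guarantee cannot be substantially improved and that the choice of reference matters.

### 5.1 Setup

**Tree.** For $d\le H$, the first $d$ steps select a leaf of a complete binary tree. The action at step $d$ pays an independent standard Gaussian attached to that leaf. All other rewards are zero, and $N=H2^d$.

**Corridor with exits.** There are two states, alive and dead, and the agent starts alive. While alive at time $t$, it may take action $+$ or $-$, receive $\pm\xi_t$, and stay alive. It may instead quit, receive $\sqrt{H\log H}\,\zeta_t$, and become dead. The dead state is absorbing and pays nothing. All $\xi_t,\zeta_t$ are independent standard Gaussians, so $\mathrm{OPT}\ge H\sqrt{2/\pi}$.

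### 5.2 Results and Analysis

Below, $c$ and $C$ denote positive absolute constants.

**Theorem 5.1 (Ceiling for linear readouts).** *In the tree, $\mathrm{OPT}\ge c\sqrt d$. Any agent that accesses the task through at most $k\ge1$ adaptively chosen linear functionals per episode has expected return at most $2\sqrt{\log(3k)}$.*

A one-step update with two actions uses one functional per step, whatever its reference, memory or temperature. For $\log_2H\le d\le H$ we have $\log N=\Theta(d)$, so its share is
$$O\big(\sqrt{\log H/\log N}\big).$$
The same bound holds with $\mathrm{poly}(H)$ alternatives per step. Theorems 3.1 and 3.3 are therefore optimal up to $O(\log^{3/2}H)$. When $d=H$, this gap is $O((\log\log N)^{3/2})$.

**Theorem 5.2 (Exploratory Markov references).** *Consider the corridor with $H\ge3$. Let $\pi$ be any Markov reference that gives each action probability at least $\pi_{\min}>0$. For every $\tau\in(0,\infty]$,*
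$$\frac{G_\tau}{\mathrm{OPT}}\ \le\ C\,\frac{\log^{3/2}H+\log(1/\pi_{\min})}{\sqrt H}.$$
*For the update that is greedy over all three actions, the bound holds for every Markov reference, without the term $\log(1/\pi_{\min})$.*

The critic in Theorem 5.2 is exact, so the loss is not a representation error. On the same MDP, Theorems 3.1 and 3.3 give a share of at least $c/\log^{3/2}H$. A good reference must control which choices the update is offered.

## 6 Conclusion

For centered Gaussian tasks, one step of policy improvement from a suitable reward-independent reference is within a polylogarithmic factor of optimal control in every finite MDP. A factor of about $\sqrt{\log N}$ cannot be avoided. The analysis gives the advantage spectrum a second role: its leading modes approximate the critic, while its tails across time scales certify the gain.

The construction assumes a known model, and its constants are large. It does not cover sparse goal distributions. Two questions are left open: whether the factor $\log H$ is necessary, and whether a memoryless reference suffices under stochastic dynamics.

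### AI use statement

This paper, including its proofs, was written by an AI system.

### Reproducibility statement

All results are theoretical. Appendix B.1 lists the standard facts used, and the rest of Appendix B contains the proofs.

## Appendix A. Related Works and Discussion

**One-step zero-shot representations.** Zheng et al. (2026) factorize the successor measure of a fixed behavior policy and improve that policy once. Tang et al. (2026) center the measure across actions and separate the immediate reward. We take update (1), the isotropic task model and the improvement rate from their paper. Their link between the advantage spectrum and conditional information prompted our use of information to control spectral tails. Ollivier (2025) finds optimal features to first order in the inverse regularization strength. These works treat the reference as given. We design it and compare with the unregularized optimum.

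**One step of policy iteration.** A greedy step contracts the supremum-norm optimality gap by $\gamma$ (Puterman, 1994). Distributional bounds involve a mismatch coefficient (Kakade and Langford, 2002). Brandfonbrener et al. (2021) and Choi et al. (2026) examine one-step updates in offline learning. Laidlaw et al. (2023) observe that acting greedily on the random policy's values often suffices in benchmarks. Theorem 3.1 shows that every MDP has a polynomial-size lift in which this holds up to a polylogarithmic factor, on average over Gaussian tasks. Mastin and Jaillet (2015) prove average-case rollout guarantees for knapsack problems. We know of no earlier polylogarithmic guarantee for one policy-improvement step in general MDPs.

**Policy libraries and options.** Generalized policy improvement (Barreto et al., 2017) matches the best policy in a library, and Thakoor et al. (2022) extend it to switching policies. The keep-or-drop choice is a form of option interruption (Sutton et al., 1999), for which monotone improvement is classical. Azad et al. (2026) study how temporal abstraction changes the successor spectrum. The new elements here are the selection rule (3) and its comparison with the optimum.

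**Proof techniques.** Lemma 4.1 is an entropy-increment argument in the style of the pinning lemmas of Montanari (2008) and Raghavendra and Tan (2012), applied to directions in place of coordinates. Theorems 3.3 and 4.3 use the classical idea of dyadic chaining.

## Appendix B. Theory Proofs

| Statement | Result | Proof |
|---|---|---|
| Lemma 4.1 | Few directions can be exhausted | B.2 |
| Theorem 4.2 | The tail is earned | B.3 |
| Theorem 4.3 | The tail bounds library policies | B.4 |
| Theorem 3.1, Corollary 3.2 | Competitiveness of STO | B.5 |
| Theorem 3.3 | Deterministic dynamics | B.6 |
| Theorem 5.1 | Ceiling for linear readouts | B.7 |
| Theorem 5.2 | Exploratory references | B.8 |

### B.1 Assumptions and standard facts

We work in the setting of Section 2, with exact advantages and exact saddle points. Note that $N\ge2H\ge4$ and $\ell\le H$. We use the following facts.

1. A continuous convex–concave function on a product of compact convex sets has a saddle point (Sion, 1958).
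2. If $f$ is a $1$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le1$ and $\mathbb Ee^{z(f-\mathbb Ef)}\le e^{z^2/2}$. Hence, for $K$ such functions, $\mathbb E\max_kf_k\le\max_k\mathbb Ef_k+\sqrt{2\log K}$ (Boucheron et al., 2013).
3. A standard Gaussian $m\times n$ matrix has expected operator norm at most $\sqrt m+\sqrt n$ (Davidson and Szarek, 2001).

We also record the two saddle-point inequalities of (3). First, every plan $p=(o,t,t')$ launched at $u$ satisfies
$$\mathbb E^o_{u,s}\|(I-M_{u,s})q_p(s_t)\|\le U_u(s)-\mathbb E^o_{u,s}U_{t'}(s_{t'}). \tag{5}$$
In particular,
$$U_u(s)\ge\mathbb E^o_{u,s}U_{t'}(s_{t'})\ge0\qquad\text{for all }o\in\mathcal O,\ t'\ge u. \tag{6}$$

Second, let $q_{u,s}$ be the random contrast obtained by drawing $p\sim\lambda_{u,s}$ and following it from $(u,s)$ to its choice time. Put
$$\Gamma(u,s)=U_u(s)-\mathbb E_{p\sim\lambda_{u,s}}\mathbb E^o_{u,s}U_{t'}(s_{t'}).$$
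Then
$$0\le\Gamma(u,s)\le\mathbb E\|(I-M)q_{u,s}\|\qquad\text{for all }M\in\mathcal M_u. \tag{7}$$

### B.2 Proof of Lemma 4.1

For a subspace $E$, let $\nu_E$ be the law of $P_E\xi$ under $\nu$. Let $\kappa(E)$ be its KL divergence from the standard Gaussian on $E$. By data processing, $\kappa(E)\le L$.

Start from $E=\{0\}$. While some unit vector $e\perp E$ satisfies $\kappa(E\oplus\mathbb Re)>\kappa(E)+\frac18$, add it to $E$. The process stops with $\dim E\le8L$.

Write $v=P_Ev+\rho e$ with $e\perp E$ a unit vector. We may assume $\rho>0$. By the chain rule,
$$D_{\mathrm{KL}}\big(\nu_{E\oplus\mathbb Re}\,\|\,\nu_E\otimes\mathcal N(0,1)\big)=\kappa(E\oplus\mathbb Re)-\kappa(E)\le\tfrac18 .$$
By Pinsker's inequality, these two laws are within total variation $\frac14$.

Under the product law, condition on $P_E\xi$. The event $|\langle\xi,v\rangle|<\rho/2$ then confines a standard Gaussian to an interval of length one. Its probability is at most $1/\sqrt{2\pi}<0.4$.

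Under $\nu$, the complementary event therefore has probability at least $0.35$. Hence $\mathbb E_\nu|\langle\xi,v\rangle|\ge0.175\rho\ge\rho/6$. ∎

### B.3 Proof of Theorem 4.2

Draw $\xi$ and run the updated controller. Let $R_{u,s}$ be the event that it restarts at $(u,s)$, and let $w(u,s)=\mathbb P(R_{u,s})$. Restart times strictly increase. Given $R_{u,s}$, the new plan and the trajectory up to its choice time are independent of $\xi$, so the next contrast is an independent copy of $q_{u,s}$.

A plan launched at time $H$ has zero contrast, and $U_H=0$. All sums below therefore run over $0\le u\le H-1$, and $\sum_{u,s}w(u,s)\le H$.

**Step 1: Performance difference.** Fix $\xi$ and condition on $R_{u,s}$. Consider the features collected until the next restart, plus $\Phi$ at that restart, minus $\Phi_u(s)$. By (2) and (4), this vector has mean $\mathbb E[(\mathbf 1\{\text{keep}\}-\frac12)q_{u,s}]$.

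Under (1), the probability of keep is $\frac12+\frac12\tanh(\tau\langle\xi,q_{u,s}\rangle/2)$. Telescoping over restarts gives
$$J_\xi(\pi^\tau_\xi)-J_\xi(\pi)=\sum_{u,s}\mathbb P(R_{u,s}\mid\xi)\ \mathbb E_{q_{u,s}}\,g_\tau(\langle\xi,q_{u,s}\rangle),$$
where $g_\tau(x)=\frac x2\tanh\frac{\tau x}2$. Since $g_\tau\ge0$, the return never decreases. Moreover,
$$\frac{|x|}2-g_\tau(x)=\frac{|x|}{e^{\tau|x|}+1}\le\frac1\tau .$$
Averaging over $\xi$ yields
$$G_\tau\ge\frac12\sum_{u,s}w(u,s)\,\mathbb E\big[|\langle\xi,q_{u,s}\rangle|\ \big|\ R_{u,s}\big]-\frac H\tau . \tag{8}$$

**Step 2: Controlling the potential.** At a choice point, keep gives expected potential $\mathbb E^o_{t,s_t}U_{t'}(s_{t'})$ at the next restart. Drop gives $U_t(s_t)$, which is at least as large by (6).

Whichever choice is made, the potential thus falls by at most $\Gamma(u,s)$ in expectation between the restart at $(u,s)$ and the next one. It ends at zero, so
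$$U_0\le\sum_{u,s}w(u,s)\,\Gamma(u,s). \tag{9}$$

**Step 3: Likely restarts.** Let $w^*(u,s)$ be the largest probability with which any policy is in state $s$ at time $u$. Call $(u,s)$ *likely* if $w(u,s)>N^{-10}w^*(u,s)$.

For every $\xi$ we have $\mathbb P(R_{u,s}\mid\xi)\le w^*(u,s)$. At a likely pair, the law of $\xi$ given $R_{u,s}$ therefore has density at most $N^{10}$ relative to the prior. Its KL divergence from the prior is at most $10\log N$.

Lemma 4.1 supplies a subspace $E$ of dimension at most $D$. At $u=0$ the conditional law is the prior, and the lemma gives $E=\{0\}$. In both cases $P_E\in\mathcal M_u$. By independence and (7),
$$\mathbb E\big[|\langle\xi,q_{u,s}\rangle|\ \big|\ R_{u,s}\big]\ge\tfrac16\mathbb E\|(I-P_E)q_{u,s}\|\ge\tfrac16\Gamma(u,s). \tag{10}$$

**Step 4: Unlikely restarts.** Consider an agent that reaches $(u,s)$ with probability $w^*(u,s)$ by a reward-independent policy, and then restarts the reference at time $u$. Its expected return over tasks is zero.

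Now make its first choice greedy whenever $s_u=s$. Its expected return becomes
$$\tfrac12w^*(u,s)\,\mathbb E|\langle\xi,q_{u,s}\rangle|=\frac{w^*(u,s)\,\mathbb E\|q_{u,s}\|}{\sqrt{2\pi}},$$
and this cannot exceed $\mathrm{OPT}$. Taking $M=0$ in (7) gives $w^*(u,s)\Gamma(u,s)\le\sqrt{2\pi}\,\mathrm{OPT}$.

There are at most $H|\mathcal S|\le N/2$ unlikely pairs. Together they contribute at most $2N^{-9}\mathrm{OPT}$ to (9). Keeping only the likely pairs in (8) and applying (10) proves the stated bound.

For the last claim, take $\tau=\infty$ and use $G_\infty\le\mathrm{OPT}$. ∎

### B.4 Proof of Theorem 4.3

**Step 1: Rounding.** Let $E_u(s)$ be the span of the eigenvectors of $M_{u,s}$ with eigenvalue above $\frac12$. Then $\dim E_u(s)\le2D$, and for every $v$,
$$\|(I-P_{E_u(s)})v\|\le2\|(I-M_{u,s})v\| .$$

Fix $o\in\mathcal O$ and run it from time $0$. All expectations in this proof are over this trajectory. Put $P_u=P_{E_u(s_u)}$, so that $P_0=0$, and put $\bar U_u=\mathbb EU_u(s_u)$.

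By (6), $\bar U_u$ is nonincreasing, from $\bar U_0=U_0$ to $\bar U_{H+1}=0$. By (5), whenever $u<t\le t'$,
$$\mathbb E\|(I-P_u)\,q_{(o,t,t')}(s_t)\|\le2(\bar U_u-\bar U_{t'}). \tag{11}$$

**Step 2: Dyadic decomposition.** For $1\le h\le H$, let
$$\delta_h=q_{(o,h,h+1)}(s_h)=\phi_h(s_h,a_h)+\sum_{s'}T_h(s'\mid s_h,a_h)\Phi_{h+1}(s')-\Phi_h(s_h).$$
By telescoping, $\psi^o-\bar\Phi=\sum_{h=1}^H\mathbb E\delta_h$.

For $1\le j\le H-1$, let $b(j)$ be the largest power of two dividing $j$. Define
$$j^-=j-b(j),\qquad j^+=\min\{j+b(j),H\}+1,\qquad y_j=q_{(o,\,j+1,\,j^+)}(s_{j+1}).$$

Fix $0\le i\le H-1$. The positive integers $j$ with $j\le i<j+b(j)$ are exactly the positive terms of the sequence $i,\ i^-,\ (i^-)^-,\dots$. This sequence deletes the binary ones of $i$, lowest first. Since $P_0=0$,
$$P_i=\sum_{j:\ 1\le j\le i<j+b(j)}(P_j-P_{j^-}).$$

Insert this identity into $\delta_{i+1}=(I-P_i)\delta_{i+1}+P_i\delta_{i+1}$ and sum over $i$. The matrix $P_j-P_{j^-}$ multiplies $\sum_{h=j+1}^{j^+-1}\delta_h$. That matrix is determined by time $j$, and the sum has conditional mean $y_j$ given the trajectory up to $s_{j+1}$. Hence
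$$\psi^o-\bar\Phi=\sum_{i=0}^{H-1}\mathbb E\big[(I-P_i)\delta_{i+1}\big]+\sum_{j=1}^{H-1}\mathbb E\big[(P_j-P_{j^-})y_j\big]. \tag{12}$$

**Step 3: Counting subspaces.** The vector $(I-P_i)\delta_{i+1}$ is determined by $(i,s_i,s_{i+1},a_{i+1})$. It therefore lies on one of at most $H|\mathcal S|^2|\mathcal A|$ lines.

The vector $(P_j-P_{j^-})y_j$ lies in $E_j(s_j)+E_{j^-}(s_{j^-})$. There are at most $H|\mathcal S|^2$ such subspaces, each of dimension at most $4D$.

Take these lines and subspaces as the $F_k$. There are at most $N^2$ of them, and the collection does not depend on $o$. Every random vector $v$ appearing in (12) satisfies
$$\langle\theta,v\rangle\le\|v\|\max_k\|P_{F_k}\theta\| .$$

**Step 4: Summing norms.** By (11),
$$\sum_{i=0}^{H-1}\mathbb E\|(I-P_i)\delta_{i+1}\|\le2\sum_{i=0}^{H-1}(\bar U_i-\bar U_{i+2})\le4U_0 .$$

For the second sum in (12), write $P_j-P_{j^-}=(I-P_{j^-})-(I-P_j)$. Both $j^-$ and $j$ precede the choice time $j+1$, so (11) applies to both terms:
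$$\mathbb E\|(P_j-P_{j^-})y_j\|\le4(\bar U_{j^-}-\bar U_{j^+}).$$

Fix a value $b$ of $b(j)$. The right side involves only the decrements $\bar U_h-\bar U_{h+1}$ with $j-b\le h\le j+b$. The indices $j$ with $b(j)=b$ are spaced $2b$ apart, so each decrement is used at most twice. These indices contribute at most $8U_0$.

There are at most $\ell$ values of $b$. The total of all the norms is at most $(8\ell+4)U_0\le12\ell U_0$. Combining this with (12) and Step 3 proves the theorem. ∎

### B.5 Proofs of Theorem 3.1 and Corollary 3.2

**Lemma B.1 (Subspaces fitted to the sample).** *Let $\theta_1,\dots,\theta_n$ be independent $\mathcal N(0,I_m)$ vectors, with $n\ge Km$. Define*
$$f=\sup_{F_1,\dots,F_K}\Big(\sum_{i=1}^n\max_k\|P_{F_k}\theta_i\|^2\Big)^{1/2},$$
*where the supremum is over subspaces of dimension at most $d_0$. Then*
$$\mathbb Ef\le\sqrt{5d_0n}+\sqrt{2n\log K},\qquad \mathbb E(f-\mathbb Ef)_+\le\tfrac12 .$$

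*Proof.* For an assignment $\chi:[n]\to[K]$, put
$$f_\chi=\sup_{F_1,\dots,F_K}\Big(\sum_i\|P_{F_{\chi(i)}}\theta_i\|^2\Big)^{1/2}.$$
Each $f_\chi$ is $1$-Lipschitz in $(\theta_1,\dots,\theta_n)$, and $f=\max_\chi f_\chi$.

Let $\Theta_k$ be the matrix whose $n_k$ columns are the vectors assigned to $k$. Then $f_\chi^2\le d_0\sum_k\|\Theta_k\|_{\mathrm{op}}^2$. Facts 2 and 3 give $\mathbb E\|\Theta_k\|_{\mathrm{op}}^2\le2m+2n_k+1$. Hence
$$\mathbb Ef_\chi^2\le d_0(2Km+2n+K)\le5d_0n .$$
Applying Fact 2 to the $K^n$ assignments proves the first bound. The second follows from $\mathbb E(f-\mathbb Ef)_+=\frac12\mathbb E|f-\mathbb Ef|$ and $\operatorname{Var}f\le1$. ∎

**Proof of Theorem 3.1.** Improvement for every $\xi$ is part of Theorem 4.2.

Let $\theta_1,\dots,\theta_n$ be the training tasks, $o_i$ their optimal policies, and $\bar\theta$ their average. Apply Lemma B.1 with $K=N^2$ and $d_0=4D=320\log N$. Its hypothesis holds because $m\le N$. It gives $\mathbb Ef\le42\sqrt{n\log N}$.

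Apply Theorem 4.3 to each pair $(\theta_i,o_i)$, average over $i$, and use Cauchy–Schwarz:
$$\frac1n\sum_i\langle\theta_i,\psi^{o_i}\rangle-\langle\bar\theta,\bar\Phi\rangle\le\frac{12\,\ell\,U_0\,f}{\sqrt n}. \tag{13}$$

The first term has mean $\mathrm{OPT}$. The vector $\bar\Phi$ is the feature expectation of a policy, namely the reference restarted at time $1$. Thus $\langle\bar\theta,\bar\Phi\rangle\le\max_\pi\langle\bar\theta,\psi^\pi\rangle$, and this upper bound has mean $\mathrm{OPT}/\sqrt n$.

Since $0\le U_0\le13\,\mathrm{OPT}$ for every library,
$$\mathbb E[U_0f]\le\mathbb EU_0\cdot\mathbb Ef+\tfrac{13}2\mathrm{OPT}.$$
Taking expectations in (13) now gives
$$\Big(1-\frac{1+78\ell}{\sqrt n}\Big)\mathrm{OPT}\le504\,\ell\sqrt{\log N}\ \mathbb EU_0 .$$
We have $\sqrt n=40N^{3/2}\ge80N\ge160\ell$, so the bracket is at least $\frac12$. Therefore
$$\mathbb EU_0\ge\frac{\mathrm{OPT}}{1008\,\ell\sqrt{\log N}} .$$

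For $N\ge4$ and $\ell\le N/2$, the term $2N^{-9}\mathrm{OPT}$ is at most half of this lower bound. Theorem 4.2 then yields
$$\mathbb E_{\mathcal O}[G_\tau]\ge\frac{\mathrm{OPT}}{24192\,\ell\sqrt{\log N}}-\frac H\tau .\qquad∎$$

**Proof of Corollary 3.2.** Let $P$ project onto the row space of $\beta$. The vectors $\beta\xi$ and $P\xi$ determine each other, and $(I-P)\xi$ is independent of them with mean zero.

Any agent that sees only $\beta\xi$ therefore has the same expected return for $\xi$ as for $P\xi$. In particular, $\mathrm{OPT}_\beta$ is the value of $\mathrm{OPT}$ for the features $P\phi$.

Apply the preceding proof to $P\phi$, and fix a library for which $U_0$ is at least its mean. The update for the reward $\langle P\xi,\phi\rangle$ has the stated return. ∎

### B.6 Proof of Theorem 3.3

Whenever state $y$ at time $t'$ is reachable from state $x$ at time $t$, fix one connecting path segment. Denote its feature sum by $c_{t,t'}(x,y)$. Split the interval $[1,H+1)$ recursively into near-equal halves until unit intervals remain. This creates at most $\ell+1$ levels.

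For a path $(s_t,a_t)_t$ and an interval $I=[t,t')$ split at $h$, let
$$v_I=c_{t,h}(s_t,s_h)+c_{h,t'}(s_h,s_{t'})-c_{t,t'}(s_t,s_{t'}).$$
For a unit interval, let $v_I=\phi_t(s_t,a_t)-c_{t,t+1}(s_t,s_{t+1})$. The feature sum of the path is a fixed vector plus $\sum_Iv_I$.

There are at most $H|\mathcal S|^3+H|\mathcal S||\mathcal A|\le N^3$ possible vectors $v_I$. Let $Z$ be the maximum of $|\langle\xi,v\rangle|/\|v\|$ over the nonzero ones. By Fact 2, $\mathbb EZ\le\sqrt{2\log(2N^3)}\le\sqrt{7\log N}$.

Let $W$ be the maximum, over paths and levels, of the sum of $\|v_I\|$ within that level. Then
$$\mathrm{OPT}\le(\ell+1)\,W\sqrt{7\log N}. \tag{14}$$

Choose a path and a level attaining $W$. Each $v_I$ is the feature difference of two segments with common endpoints. Substituting these segments into the path gives two full paths that meet at the endpoints of every interval in the level. At each time and state on these two paths, let the reference be uniform over the actions they take there. Define it arbitrarily elsewhere.

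Cut time at every moment when the two paths occupy the same state. On each resulting piece, the reference has at most one choice, made at the start of the piece. The advantages at that choice are $\pm\frac12\langle\xi,z\rangle$, where $z$ is the feature difference of the two paths on the piece.

The updated policy passes through every cut state, whatever $\xi$ is. Using $g_\tau$ from B.3 and then the triangle inequality,
$$G_\tau=\sum_{\text{pieces}}\mathbb E\,g_\tau(\langle\xi,z\rangle)\ \ge\ \frac{\sum_{\text{pieces}}\|z\|}{\sqrt{2\pi}}-\frac H\tau\ \ge\ \frac W{\sqrt{2\pi}}-\frac H\tau .$$
Combine this with (14) and $\sqrt{14\pi}<7$. ∎

### B.7 Proof of Theorem 5.1

The optimal return is the maximum of $m=2^d$ independent standard Gaussians. Its mean is at least $c\sqrt d$.

Condition on the agent's internal randomness. By Gram–Schmidt and padding, we may assume that $k\le m$ and that the queries $e_1,\dots,e_k$ are orthonormal, each determined by the earlier answers. Let $y_j=\langle e_j,\xi\rangle$.

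Given the first $j$ answers, the part of $\xi$ orthogonal to $e_1,\dots,e_j$ is standard Gaussian. Hence the $y_j$ are independent standard Gaussians, and
$$Y:=\mathbb E[\xi\mid y_1,\dots,y_k]=\sum_jy_je_j .$$
The expected return is at most $\mathbb E\|Y\|_\infty$.

Put $V_i=\sum_je_j(i)^2$. Then $V_i\le1$ and $\sum_iV_i=k$. For $z>0$, conditioning successively on the answers gives
$$\mathbb E\big[e^{-z^2V_i/2}\cosh(zY_i)\big]=1 .$$
Consequently,
$$e^{-z^2/2}\,\mathbb E[\cosh(zY_i)-1]\le\mathbb E\big[1-e^{-z^2V_i/2}\big]\le\tfrac{z^2}2\,\mathbb EV_i .$$
Summing over $i$ gives $\mathbb E\cosh(z\|Y\|_\infty)\le1+\frac12kz^2e^{z^2/2}$.

By Jensen's inequality and $z^2\le e^{z^2/2}$,
$$\exp\big(z\,\mathbb E\|Y\|_\infty\big)\le2+ke^{z^2}\le3ke^{z^2}.$$
Taking $z=\sqrt{\log(3k)}$ proves the claim. ∎

### B.8 Proof of Theorem 5.2

Put $x=\sqrt{\log H}>1$ and $\sigma=x\sqrt H$. For any agent, the expected reward from quitting is at most
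$$\sigma\,\mathbb E\max\{0,\zeta_1,\dots,\zeta_H\}=O(\sqrt H\log H).$$
It remains to bound the reward from the actions $\pm$.

Given the task, let $\alpha_t$ be the probability that the updated policy is alive at time $t$. Let $\eta_t$ be its probability of quitting there, and let $b_t$ be its probability of $+$ minus its probability of $-$. The reward in question is $\sum_t\mathbb E[\alpha_tb_t\xi_t]$.

The reference value of the alive state at time $t+1$ has the form
$$V_{t+1}=\sum_{h>t}(c_h\xi_h+\sigma c'_h\zeta_h),$$
with deterministic coefficients satisfying $|c_h|\le1$, $c'_h\ge0$ and $\sum_hc'_h\le1$. The three action values at time $t$ are $V_{t+1}\pm\xi_t$ and $\sigma\zeta_t$. Set
$$\tau_0=\frac{\log(H/\pi_{\min})}{\sqrt H}.$$

**Case 1: $\tau\le\tau_0$.** For $h<t$, differentiating (1) gives
$$\Big|\frac{\partial}{\partial\xi_t}\log(1-\eta_h)\Big|=\tau\eta_h\Big|\frac{\partial V_{h+1}}{\partial\xi_t}\Big|\le\tau\eta_h .$$
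Let $y=\sum_{h<t}\eta_h$. Since $\alpha_t=\prod_{h<t}(1-\eta_h)\le e^{-y}$, we get $|\partial\alpha_t/\partial\xi_t|\le\tau ye^{-y}\le\tau$.

Also, $\partial b_t/\partial\xi_t$ equals $\tau$ times the variance of a variable with values in $\{-1,0,1\}$, so it is at most $\tau$. Gaussian integration by parts gives $\mathbb E[\alpha_tb_t\xi_t]\le2\tau$. The sum over $t$ is at most $2\sqrt H\log(H/\pi_{\min})$.

**Case 2: $\tau>\tau_0$, or the update is greedy over all actions.** Call time $t$ *exposed* if
$$V_{t+1}+|\xi_t|\le\sigma(x+1/x).$$
Each of $V_{t+1}\pm\xi_t$ is a centered Gaussian with variance at most $\sigma^2+H=\sigma^2(1+x^{-2})$. The threshold is at least $x$ standard deviations. So $t$ fails to be exposed with probability at most $e^{-x^2/2}=H^{-1/2}$.

Call $t$ *fatal* if it is exposed and $\zeta_t\ge x+2/x$. At a fatal time, quitting beats both other actions by at least $\sigma/x=\sqrt H$. The Boltzmann policy survives that step with probability at most $e^{-\tau\sqrt H}/\pi_{\min}\le1/H$. The greedy policy does not survive it.

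The standard Gaussian tail estimate gives
$$\omega:=\mathbb P(\zeta_t\ge x+2/x)\ge\frac c{\sqrt{H\log H}} .$$
Let $t_0=\lceil\omega^{-1}\log H\rceil=O(\sqrt H\log^{3/2}H)$. If $t_0\ge H$, the reward from $\pm$ is at most $H\le t_0$, which suffices. Assume $t_0<H$.

By Markov's inequality, fewer than $t_0/2$ of the first $t_0$ times are exposed with probability at most $2H^{-1/2}$.

Now reveal the variables backward in time, with $\xi_t$ revealed before $\zeta_t$. Whether $t$ is exposed is known before $\zeta_t$ is revealed. Hence
$$\mathbb E\prod_{t\le t_0}\frac{\mathbf 1\{t\text{ is not fatal}\}}{(1-\omega)^{\mathbf 1\{t\text{ is exposed}\}}}=1 .$$
The probability that at least $t_0/2$ of these times are exposed and none is fatal is therefore at most $(1-\omega)^{t_0/2}\le H^{-1/2}$.

Together these bounds give $\mathbb E\alpha_{t_0+1}\le3H^{-1/2}+H^{-1}\le4H^{-1/2}$.

Finally, $X=\sum_t|\xi_t|$ has mean and variance at most $H$. Thus
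$$\sum_t\mathbb E[\alpha_tb_t\xi_t]\le t_0+H\,\mathbb E\alpha_{t_0+1}+\mathbb E(X-H)_+\le t_0+5\sqrt H .$$

In each case, add the reward from quitting and divide by $\mathrm{OPT}\ge H\sqrt{2/\pi}$. ∎
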